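# A SHORT CONVERGENCE PROOF FOR A SHRINKING EXTRAGRADIENT RECURSION FOR VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a strong convergence theorem of Ezea and Agbo. Their recursion approximates a point that solves a variational inequality for a monotone Lipschitz map and is fixed by a *relatively nonexpansive* map, provided that such a point exists. We keep their full range of parameters and assume that the real Banach space is 2-uniformly convex and smooth; uniform smoothness is not needed. Each of the four updates in the recursion minimizes the squared norm plus an affine function, and the proof applies one elementary inequality to each update. The argument also identifies the limit and covers a *countable family* of relatively nonexpansive maps.

2020 *Mathematics Subject Classification.* 47H05, 47H09, 47J25.

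*Key words and phrases.* Extragradient method, shrinking projection method, three-point inequality, relatively nonexpansive maps.

## 1. Introduction

Let $E$ be a smooth real Banach space with dual $E^*$, and let $C\subset E$ be nonempty, closed, and convex. A map $A:C\to E^*$ is called

* *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$;
* *$k$-Lipschitz* if $\|Ax-Ay\|\le k\|x-y\|$ for all $x,y\in C$.

The *normalized duality map* $J$ sends $x\in E$ to the unique $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Following Alber [1], put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$
When $E$ is 2-uniformly convex, a *2-uniform convexity constant* is a number $c_1>0$ such that
$$c_1\|x-y\|^2\le\phi(x,y),\qquad\forall\ x,y\in E.\tag{1.1}$$
This is the sense in which $c_1$ is used in [5, (3.6)]; see also Remark 2.3 below. For $K\subset E$, the *generalized projection* $\Pi_Kx$ is the unique minimizer of $\phi(\cdot,x)$ on $K$, whenever there is one.

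**Definition 1.1** (see [9]). A map $T:C\to E$ with fixed point set $F(T)\neq\emptyset$ is *relatively nonexpansive* if

1. $\phi(u,Tx)\le\phi(u,x)$ for all $u\in F(T)$ and $x\in C$;
2. $F(T)$ contains the weak limit of every weakly convergent sequence $\{v_n\}\subset C$ with $\|v_n-Tv_n\|\to0$.

The solution set of the variational inequality for $A$ is
$$VI(C,A)=\{u\in C:\langle v-u,Au\rangle\ge0,\ \forall\ v\in C\}.$$

Korpelevich [7] introduced the extragradient method. Nadezhkina and Takahashi [10] combined it with hybrid projections to approximate a point of $F(T)\cap VI(C,A)$ in a Hilbert space. Liu and Kong [8] carried their scheme over to 2-uniformly convex and uniformly smooth spaces. Both schemes project onto the intersection of two auxiliary sets. Ezea and Agbo used instead one decreasing sequence of sets, as in the shrinking projection method of Takahashi, Takeuchi, and Kubota [15]. Their main result is as follows.

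**Theorem** (Ezea and Agbo [5, Theorem 3.1]). *Let $E$ be uniformly smooth and 2-uniformly convex with constant $c_1$. Let $A:C\to E^*$ be monotone and $k$-Lipschitz, let $T:C\to C$ be relatively nonexpansive, and suppose that $W=F(T)\cap VI(C,A)\ne\emptyset$. If $0<\lambda<c_1/k$ and $0\le\alpha<1$, then the sequences $\{x_n\}$, $\{z_n\}$, and $\{t_n\}$ of recursion (3.1) below converge strongly to a point of $W$.*

Their proof uses four auxiliary lemmas and thirty numbered formulas. It also introduces the limit, in [5, (3.29)], having shown only that consecutive iterates approach each other. A known Cauchy argument supplies the missing convergence; see Su, Wang, and Shang [13].

Even with that repair, the dual average $z_n=J^{-1}(\alpha Jx_n+(1-\alpha)JTt_n)$ is treated separately. One estimates $\phi(u,z_n)$ by convexity, and later recovers information about $Tt_n$ by passing to $E^*$ and back, using the uniform continuity of $J$ and $J^{-1}$ on bounded sets. Related proofs follow the same route: see Anh and Hieu [2, Theorem 3.1], Aoyama, Kimura, and Kohsaka [3, Theorem 5.5], and Uba [16, Theorem 3.2]. The last two also use a uniform convexity estimate in $E^*$. Kimura and Takahashi [6] analyze shrinking projections through Mosco convergence, under Fréchet differentiability of the norm and the Kadec–Klee property.

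This suggests a question.

**(P)** Can one inequality govern all four updates of (3.1), so that no convergence in the norm of $E^*$ has to be transferred through $J$ or $J^{-1}$?

We answer (P) affirmatively. The point is that $z_n$, like $y_n$, $t_n$, and $x_{n+1}$, minimizes $\|\cdot\|^2$ plus an affine function. The three-point inequality for this minimization contains the term $\phi(z_n,Tt_n)$, which the convexity estimate discards. Keeping that term gives a single estimate, (3.6), that controls all the residuals.

**Remark 1.2.** We compare our proof with earlier ones.

1. The proof consists of six inequalities and two lemmas, each lemma proved in a few lines. It uses no lemma of [5] as a black box. The convergence argument needs no norm continuity of $J$ or $J^{-1}$, no geometry of $E^*$, no weak cluster points or Mosco convergence, and no Minty or maximal monotonicity argument.
2. As a result, smoothness can replace uniform smoothness. Countable families need no separate lemma on averages of maps, unlike [5, Theorem 4.1].
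3. The individual tools are known. Lemma 2.1 is the three-point inequality of Alber [1] and of Chen and Teboulle [4]. Its unconstrained case is the familiar identity for Bregman centroids (see Nielsen and Nock [12]). The derivation of (3.5) is the mirror-prox computation of Nemirovski [11]. Step 2 is the Cauchy argument of [13], and testing the sets $C_n$ at the limit point appears in [6]. Our contribution is to combine them through (3.6), which removes the separate analysis of the dual average.

## 2. Preliminaries

From now on, $E$ is smooth and 2-uniformly convex, and $c_1$ is any constant satisfying (1.1). We use the following textbook facts (see [1, 14]).

* The derivative of $s\mapsto\|x+sv\|^2$ at $s=0$ is $2\langle v,Jx\rangle$.
* The map $J:E\to E^*$ is a bijection, and $\Pi_K$ is defined on all of $E$ when $K$ is nonempty, closed, and convex.

The second fact serves only to define the recursion.

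**Lemma 2.1.** *Let $K\subset E$ be nonempty, closed, and convex. Let $h(v)=\|v\|^2-2\langle v,f\rangle+b$, where $f\in E^*$ and $b\in\mathbb R$, and put $w=\Pi_KJ^{-1}f$. Then*
$$h(w)+\phi(v,w)\le h(v),\qquad\forall\ v\in K.$$

*Proof.* The functions $h$ and $\phi(\cdot,J^{-1}f)$ differ by a constant, so $w$ minimizes $h$ on $K$. The derivative of $h$ at $w$ in the direction $v-w$ is therefore nonnegative. This derivative is
$$2\langle v-w,Jw-f\rangle=h(v)-h(w)-\phi(v,w).\qquad\square$$

**Lemma 2.2.** *For each $v\in E$, the function $\phi(v,\cdot)$ is continuous.*

*Proof.* By convexity, $2\langle v,Jx\rangle=\inf_{s>0}(\|x+sv\|^2-\|x\|^2)/s$. An infimum of continuous functions is upper semicontinuous. Replacing $v$ by $-v$ shows that $x\mapsto\langle v,Jx\rangle$ is also lower semicontinuous. $\square$

**Remark 2.3.** Inequality (1.1) is a standard form of 2-uniform convexity (Xu [17]). For completeness, we derive it from the definition by the modulus of convexity, which gives $a\in(0,\frac14]$ such that $\|e+e'\|\le2-2a\|e-e'\|^2$ for all unit vectors $e,e'$.

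Write $x=re$ and $y=se'$ with $r,s\ge0$. Since $1+\langle e,Je'\rangle\le\|e+e'\|$, we have
$$\phi(x,y)=(r-s)^2+2rs\big(1-\langle e,Je'\rangle\big)\ge4a\big((r-s)^2+rs\|e-e'\|^2\big)\ge2a\|x-y\|^2.$$
The last step uses $\|x-y\|\le|r-s|+\min\{r,s\}\|e-e'\|$. Theorem 3.1 allows any constant in (1.1), including the largest one.

## 3. Main Results

**Theorem 3.1.** *Let $E$ be a smooth and 2-uniformly convex real Banach space with constant $c_1$, and let $C\subset E$ be nonempty, closed, and convex. Let $A:C\to E^*$ be monotone and $k$-Lipschitz, and let $T:C\to E$ be relatively nonexpansive. Suppose that $W:=F(T)\cap VI(C,A)\neq\emptyset$. Fix $\alpha\in[0,1)$ and $\lambda>0$ with $\lambda k<c_1$, and define*
$$\begin{cases}
x_1\in C_1:=C,\\
y_n=\Pi_CJ^{-1}(Jx_n-\lambda Ax_n),\\
t_n=\Pi_CJ^{-1}(Jx_n-\lambda Ay_n),\\
z_n=J^{-1}(\alpha Jx_n+(1-\alpha)JTt_n),\\
C_{n+1}=\{v\in C_n:\phi(v,z_n)\le\phi(v,x_n)\},\\
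x_{n+1}=\Pi_{C_{n+1}}x_1.
\end{cases}\tag{3.1}$$
*Then the recursion is well defined, and $\{x_n\}$, $\{y_n\}$, $\{t_n\}$, and $\{z_n\}$ converge strongly to $\Pi_Wx_1\in W$.*

*Proof.* Put $\delta=c_1-\lambda k\in(0,c_1]$. We proceed in three steps.

**Step 1: One iteration.** Let $x\in C$, and let $y,t,z$ be computed from $x$ as in (3.1). Apply Lemma 2.1 with the following data.

| $w$ | $K$ | $h(v)$ |
|---|---|---|
| $y$ | $C$ | $\phi(v,x)+2\lambda\langle v,Ax\rangle$ |
| $t$ | $C$ | $\phi(v,x)+2\lambda\langle v,Ay\rangle$ |
| $z$ | $E$ | $\alpha\phi(v,x)+(1-\alpha)\phi(v,Tt)$ |

Testing the first at $t$, and the other two at any $v\in C$, we obtain
$$\phi(y,x)+\phi(t,y)\le\phi(t,x)+2\lambda\langle t-y,Ax\rangle,\tag{3.2}$$
$$\phi(t,x)+\phi(v,t)\le\phi(v,x)+2\lambda\langle v-t,Ay\rangle,\tag{3.3}$$
$$\alpha\phi(z,x)+(1-\alpha)\phi(z,Tt)+\phi(v,z)\le\alpha\phi(v,x)+(1-\alpha)\phi(v,Tt).\tag{3.4}$$

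Add (3.2) and (3.3). The term $\phi(t,x)$ cancels, and the pairings sum to $2\lambda\langle v-y,Ay\rangle+2\lambda\langle t-y,Ax-Ay\rangle$. The second summand is at most $\lambda k(\|x-y\|^2+\|y-t\|^2)$. Hence (1.1) gives
$$\phi(v,t)+\delta\big(\|x-y\|^2+\|y-t\|^2\big)\le\phi(v,x)+2\lambda\langle v-y,Ay\rangle,\qquad\forall\ v\in C.\tag{3.5}$$

Now take $v=u\in W$. Then $\langle u-y,Ay\rangle\le\langle u-y,Au\rangle\le0$, so
$$\phi(u,Tt)\le\phi(u,t)\le\phi(u,x)-\delta\big(\|x-y\|^2+\|y-t\|^2\big).$$
Insert this in (3.4), and use $\phi(z,x)\ge0$ and $\phi(z,Tt)\ge\delta\|z-Tt\|^2$. The result is
$$(1-\alpha)\delta\big(\|x-y\|^2+\|y-t\|^2+\|z-Tt\|^2\big)\le\phi(u,x)-\phi(u,z),\qquad\forall\ u\in W.\tag{3.6}$$

**Step 2: $\{x_n\}$ is well defined and converges.** The function $\phi(\cdot,x_n)-\phi(\cdot,z_n)$ is continuous and affine, and it is nonnegative on $W$ by (3.6). By induction, each $C_n$ is closed, convex, and contains $W$, and $x_n=\Pi_{C_n}x_1$ exists. Put $d_n=\phi(x_n,x_1)$. Lemma 2.1 with $h=\phi(\cdot,x_1)$, together with (1.1), gives
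$$d_n+c_1\|v-x_n\|^2\le\phi(v,x_1),\qquad\forall\ v\in C_n.\tag{3.7}$$
Taking $v\in W$ shows that $\{d_n\}$ is bounded. Taking $v=x_m$ with $m\ge n$ gives $c_1\|x_m-x_n\|^2\le d_m-d_n$. Thus $\{d_n\}$ is nondecreasing and convergent, and $\{x_n\}$ is Cauchy. Its limit $x^*$ belongs to every $C_n$, since these sets are closed and nested.

**Step 3: Passage to the limit.** Since $x^*\in C_{n+1}$, Lemma 2.2 gives
$$c_1\|x^*-z_n\|^2\le\phi(x^*,z_n)\le\phi(x^*,x_n)\to0.$$
So $x_n$ and $z_n$ both tend to $x^*$. By Lemma 2.2 again, the right side of (3.6) tends to $0$ along the iteration. Hence $y_n$, $t_n$, and $Tt_n$ all tend to $x^*$, and $x^*\in F(T)$ by Definition 1.1.

Letting $n\to\infty$ in (3.5) gives $\phi(v,x^*)\le\phi(v,x^*)+2\lambda\langle v-x^*,Ax^*\rangle$ for all $v\in C$. Thus $x^*\in VI(C,A)$, and so $x^*\in W$.

Finally, letting $n\to\infty$ in (3.7) gives $\phi(x^*,x_1)+c_1\|v-x^*\|^2\le\phi(v,x_1)$ for all $v\in W$. Therefore $x^*=\Pi_Wx_1$. $\square$

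Uniformly smooth spaces are smooth, so Theorem 3.1 contains the theorem of Ezea and Agbo.

## 4. Convergence theorems concerning countable families

The next result contains [5, Theorem 4.1 and Corollary 4.2]. The formula for $z_n$ printed there omits the outer $J^{-1}$, which is needed for $z_n$ to lie in $E$; we restore it.

**Theorem 4.1.** *Let $E,C,A,\lambda,\alpha$ be as in Theorem 3.1. Let $T_i:C\to E$, $i\ge1$, be relatively nonexpansive, and suppose that $W:=\bigcap_iF(T_i)\cap VI(C,A)\ne\emptyset$. Let $\beta_i>0$ with $\sum_i\beta_i=1$. In (3.1), replace the formula for $z_n$ by*
$$z_n=J^{-1}\Big(\alpha Jx_n+(1-\alpha)\sum_{i=1}^\infty\beta_iJT_it_n\Big).$$
*Then the recursion is well defined, and $\{x_n\}$, $\{y_n\}$, $\{t_n\}$, and $\{z_n\}$ converge strongly to $\Pi_Wx_1$.*

*Proof.* For $u\in W$ and $t\in C$, we have $c_1\|u-T_it\|^2\le\phi(u,T_it)\le\phi(u,t)$. So $\{T_it\}_i$ is bounded, and all the series involved converge absolutely.

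In the last row of the table in Step 1, take
$$h(v)=\alpha\phi(v,x)+(1-\alpha)\sum_i\beta_i\phi(v,T_it).$$
Since $\sum_i\beta_i\phi(u,T_it)\le\phi(u,t)$, the same computation gives (3.6) with $\sum_i\beta_i\|z-T_it\|^2$ in place of $\|z-Tt\|^2$. Step 2 is unchanged. Step 3 now gives $T_it_n\to x^*$ for each $i$, so $x^*\in\bigcap_iF(T_i)$. The rest of Step 3 is unchanged. $\square$

## 5. Applications

The three applications in [5, Section 5] follow by identifying $VI(C,A)$. Recall that $A$ is *$\gamma$-inverse strongly monotone*, for $\gamma>0$, if $\langle x-y,Ax-Ay\rangle\ge\gamma\|Ax-Ay\|^2$ for all $x,y\in C$. Such a map is monotone and $\frac1\gamma$-Lipschitz.

**Corollary 5.1.** *Let $E,C,A,\lambda,\alpha,T_i,\beta_i$ be as in Theorem 4.1, and let $S$ be given by one of the following cases.*

1. *$C=E$ and $S=A^{-1}0$.*
2. *$A$ is $\gamma$-inverse strongly monotone, and $S$ is the solution set of the complementarity problem, namely the set of $u\in C$ with $\langle u,Au\rangle=0$ and $\langle v,Au\rangle\ge0$ for all $v\in C$.*
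3. *$A=\nabla g|_C$ for a convex Fréchet differentiable function $g:E\to\mathbb R$, and $S=\operatorname{argmin}_Cg$.*

*If $W:=\bigcap_iF(T_i)\cap S\ne\emptyset$, then the sequences of Theorem 4.1 converge strongly to $\Pi_Wx_1$.*

*Proof.* It suffices to show that $S=VI(C,A)$. This is immediate in case 1, and in case 3 it is the first-order criterion for a convex minimum.

In case 2, clearly $S\subset VI(C,A)$. Take $u\in S$ and $p\in VI(C,A)$. Adding their variational inequalities gives $\langle u-p,Au-Ap\rangle\le0$, so $Ap=Au$. Then $0\le\langle p,Ap\rangle\le\langle u,Ap\rangle=0$, and hence $p\in S$. $\square$
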